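\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Complexity of probabilistic majorants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fix $p\in(0,1]$. A probabilistic program \emph{$p$-exceeds} a function $f$ if, with probability at least $p$, it computes a total function that is everywhere greater than~$f$. How long must a program be to $p$-exceed every function that is $p$-exceeded by some program of length at most $n$? For $p\ge 1/2$ the answer is $2^{n+O(1)}$, as in Shen's theorem on deterministic programs. For $p<1/2$ it is $B'(n+O(1))$, where $B'$ is the busy beaver function relative to the halting problem. The same function gives the worst-case cost, for a single $f$, of raising the success probability from $p<1/2$ to any fixed $q>p$.
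\end{abstract}

The complexity of a computable function is the length of its shortest program in an optimal programming language~\cite{schnorr}. For $f,g\colon\N\to\N$, we say that $g$ \emph{exceeds} $f$ if $g(x)>f(x)$ for every $x$, and that $g$ \emph{weakly exceeds} $f$ if this inequality has only finitely many exceptions. Answering a question of Milovanov, Shen~\cite{shen} found the minimal complexity of a total computable majorant for all total computable functions of complexity at most~$n$. It is $n+O(1)$ if the majorant has to exceed them weakly, and $2^{n+O(1)}$ if it has to exceed them. \emph{How far do these bounds extend to programs that toss coins}?

Related results suggest that coins should matter little. A set that is enumerated with positive probability can be enumerated deterministically~\cite{dlmss}. Solovay~\cite{solovay} proved that if the universal machine enumerates it with probability $2^{-h}$, then a deterministic program of length $3h+O(\log h)$ suffices; the factor $3$ was later reduced to $2$ \cite{vereshchagin,sz}. For majorants of a single number the loss is only a constant: if the integers greater than $N$ have total a priori probability at least $2^{-h}$, then one of them has complexity at most $h+O(1)$~\cite{andreev}. For majorants of functions there is a simple derandomization, provided that the program is almost surely total. If it succeeds with probability $p$, wait on each input until outcomes of measure greater than $1-p$ have produced a value, and take the largest value. We will see that without this proviso there is a sharp threshold at $p=1/2$.

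A \emph{probabilistic program} $P$ has access to an infinite sequence $\omega$ of independent fair random bits and computes a partial function $P^\omega$ from $\N$ to $\N$. The same $\omega$ is used for all inputs. We fix an optimal language for these programs, so a program in any other language has an equivalent that is at most $O(1)$ bits longer. For $f\colon\N\to\N$ and $p\in(0,1]$ we say that
\begin{itemize}
\item $P$ \emph{$p$-exceeds} $f$ if, with probability at least $p$, the function $P^\omega$ is total and exceeds~$f$;
\item $P$ \emph{weakly $p$-exceeds} $f$ if, with probability at least $p$, the function $P^\omega$ is total and weakly exceeds~$f$.
\end{itemize}

Let $B'(n)$ be the largest integer whose plain Kolmogorov complexity with the halting oracle $\mathbf{0}'$ is at most $n$. It grows faster than every $\mathbf{0}'$-computable function, including the ordinary busy beaver function. A quantity is $B'(n+O(1))$ if it lies between $B'(n-c)$ and $B'(n+c)$ for some constant~$c$. In the statements below $n$ is sufficiently large, and the constants may depend on the probabilities $p$ and~$q$.

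\begin{theorem}\label{thm:class}
Fix $p\in(0,1]$.
\begin{itemize}
\item The minimal length of a program that weakly $p$-exceeds every function weakly $p$-exceeded by some program of length at most $n$ is $n+O(1)$.
\item The minimal length of a program that $p$-exceeds every function $p$-exceeded by some program of length at most $n$ is
\[
2^{n+O(1)}\quad\text{if } p\ge 1/2,\qquad\qquad B'(n+O(1))\quad\text{if } p<1/2.
\]
\end{itemize}
All the upper bounds are achieved by deterministic programs. The lower bound $B'(n-O(1))$ for $p<1/2$ holds even if the majorant only has to $q$-exceed each of these functions, for any fixed $q>0$.
\end{theorem}

The threshold is already visible for a single function. Let $D_p(f)$ be the minimal length of a program that $p$-exceeds $f$, and let $D(f)$ be the minimal complexity of a total computable function that exceeds~$f$. Clearly $D_p(f)\le D_q(f)\le D(f)+O(1)$ for $p<q$.

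\begin{theorem}\label{thm:single}
Fix $0<p<q\le 1$.
\begin{itemize}
\item If $p\ge 1/2$ and $D_p(f)\le n$, then $D(f)\le n+O(1)$.
\item If $p<1/2$ and $D_p(f)\le n$, then $D(f)\le B'(n+O(1))$.
\item If $p<1/2$, then for each $n$ there is a total computable $f$ such that
\[
D_p(f)\le n+O(1)\qquad\text{and}\qquad D_q(f)>B'(n).
\]
\end{itemize}
\end{theorem}

Thus a majorant that works with probability $0.5$ can be made deterministic at constant cost, while passing from $0.49$ to $0.491$ has, in the worst case, the same busy beaver cost as full derandomization. This differs from inductive inference, where Pitt~\cite{pitt} showed that all success probabilities in an interval $(\frac1{k+1},\frac1k]$ are equivalent.

The lower bounds for $p<1/2$ are proved by a game (see~\cite{muchnik} for this method). Two ideas are taken from Shen's game: a sequence is held back until the opponent has committed himself, and the game can be restarted at any time. The reason why the opponent loses is different. To survive, he has to color a Kneser graph with few colors, and there is a topological obstruction to this.

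\begin{proof}[Proof of both theorems]
We start with the upper bounds. Let $\mu$ be the uniform measure on infinite binary sequences. For a program $P$, let $U_x$ be the set of all $\omega$ such that $P^\omega$ is defined on $0,\ldots,x$. These sets decrease, and $U=\bigcap_x U_x$ consists of the $\omega$ for which $P^\omega$ is total. We can enumerate the cylinders on which these $x+1$ computations terminate using only the bits fixed by the cylinder. Call a finite union of such cylinders a \emph{piece} of $U_x$. Given a piece, we know its measure and the finitely many values that $P^\omega(0),\ldots,P^\omega(x)$ take on it. The supremum of the measures of the pieces is $\mu(U_x)$. A maximum over the empty set is taken to be $0$.

The first lemma adapts Shen's argument for weak majorants, with measure in place of the number of total programs.

\begin{lemma}\label{lem:general}
Fix $p>0$. For each $n$ there are a total computable function $g$ of complexity at most $n+O(1)$ and an integer $H$ with the following properties:
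\begin{itemize}
\item $g$ weakly exceeds every function that is weakly $p$-exceeded by a program of length at most $n$;
\item $g+H$ exceeds every function that is $p$-exceeded by a program of length at most $n$, and has complexity at most $B'(n+O(1))$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of the lemma]
Here we treat all programs of length at most $n$ together. The sets $U_x$, $U$ and the pieces consist of pairs $(P,\omega)$, and $\mu$ is the sum of the uniform measures over these programs, so its total mass is less than $2^{n+1}$. Fix a rational $\eps\in(0,p/4]$, and let $j\ge-1$ be the integer such that
\[
j\eps<\mu(U)\le (j+1)\eps.
\]
For a suitable constant $c$ we can write $j+1$ as a string of exactly $n+c$ bits. This string determines both $n$ and~$j$. To compute $g(x)$, find a piece $W_x$ of $U_x$ of measure greater than $j\eps$, and output the maximum of $P^\omega(x)$ over $W_x$. Then $g$ is total and has complexity at most $n+O(1)$.

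Let $x_0$ be the least $x$ with $\mu(U_x)\le(j+2)\eps$. For $x\ge x_0$ we have $\mu(U_x\setminus W_x)<p/2$. Given $f$, let $E_x$ be the set of pairs in $U_x$ with $P^\omega(x)>f(x)$. If $x\ge x_0$ and $\mu(E_x)\ge p/2$, then $E_x$ meets $W_x$, and so $g(x)>f(x)$. When $f$ is weakly $p$-exceeded by one of our programs, continuity of measure gives $\mu(E_x)\ge p/2$ for all large~$x$. This proves the first property.

When $f$ is $p$-exceeded, $\mu(E_x)\ge p$ for all $x$, so only the inputs $x<x_0$ remain. The oracle $\mathbf{0}'$ decides whether $\mu(U_x)$ is greater than a given rational number. With its help we find $x_0$ and, for each $x<x_0$, a piece $W'_x$ with $\mu(U_x\setminus W'_x)\le\eps$. This piece meets~$E_x$. Let $H$ be the maximum of $P^\omega(x)$ over all $x<x_0$ and $(P,\omega)\in W'_x$. Then $g+H$ exceeds~$f$. A description of $g+H$, and hence an upper bound for its complexity, is computable with oracle $\mathbf{0}'$ from our string of length $n+c$. This upper bound is therefore at most $B'(n+O(1))$.
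\end{proof}

This gives the upper bounds $n+O(1)$ and $B'(n+O(1))$ in Theorem~\ref{thm:class}, and the second part of Theorem~\ref{thm:single}. It also gives the lower bound for weak majorants. Suppose that a program $Q$ of length $m$ is a weak majorant as in Theorem~\ref{thm:class}, and let $g$ be the function provided by the lemma for~$m$. The function $g+1$ has a program of length $m+O(1)$. If this length were at most $n$, then $Q$ would weakly $p$-exceed $g$, and $g$ would weakly exceed itself. Hence $m\ge n-O(1)$.

Now consider $p\ge 1/2$. For $p>1/2$ the usual majority argument is enough. For $p=1/2$ it fails, because two sets of measure $1/2$ may be disjoint, and more work is needed.

\begin{lemma}\label{lem:half}
For every program $P$ there is a total computable function of complexity at most $|P|+O(1)$ that exceeds every function that $P$ $\frac12$-exceeds.
\end{lemma}

\begin{proof}[Proof of the lemma]
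The sets $U_x$ and $U$ now refer to the single program $P$. If $\mu(U)<1/2$, there is nothing to prove. If $\mu(U_x)>1/2$ for all $x$, find a piece of $U_x$ of measure greater than $1/2$ and let $g(x)$ be the maximum of $P^\omega(x)$ on it. This piece meets every set of measure at least $1/2$, so $g$ is as required.

In the remaining case $\mu(U_x)=\mu(U)=1/2$ for all large $x$. If $P$ $\frac12$-exceeds $f$, then $P^\omega$ exceeds $f$ for almost all $\omega\in U$. Put $\delta_x=4^{-x-2}$, and compute for each $x$ a piece $W_x$ of $U_x$ of measure greater than $1/2-\delta_x$. Call $x$ \emph{bad} if $\mu(W_x\cap U)=0$. It suffices to find, given $P$ and one more bit, a decision procedure for an infinite set $X$ without bad elements. Indeed, we can then define $g(y)$ as the maximum of $P^\omega(y)$ over $W_x$, where $x$ is the least element of $X$ with $x\ge y$.

Let $\dist(A,A')$ be the measure of the symmetric difference of $A$ and $A'$, and let a bar denote the complement. Then
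\begin{equation}\label{eq:near}
\dist(\overline{W_x},U)<\delta_x\ \text{ for bad } x,\qquad
\dist(W_y,U)<\delta_y\ \text{ for all large } y.
\end{equation}
The distance up to complementation, $\rho(A,A')=\min\{\dist(A,A'),\dist(\overline A,A')\}$, also satisfies the triangle inequality. Say that $x<y$ are \emph{linked} if
\[
\rho(W_x,W_y)\le\delta_x+2\delta_y.
\]
This relation is decidable, and the right-hand side is always less than $1/8$. If $x<y<z$ and both $x$ and $y$ are linked to $z$, then they are linked to each other, since
\[
\rho(W_x,W_y)\le\delta_x+\delta_y+4\delta_z\le\delta_x+2\delta_y.
\]

For $z=0,1,2,\ldots$ we now choose $V_z\in\{W_z,\overline{W_z}\}$ so that the sets chosen for linked indices are at distance less than $1/8$. If no $x<z$ is linked to $z$, put $V_z=W_z$. Otherwise take the least such $x$ and choose $V_z$ with $\dist(V_x,V_z)<1/8$. Any other $y<z$ that is linked to $z$ is linked to $x$ as well. Hence $\dist(V_y,V_z)<1/4$, which forces $\dist(V_y,V_z)=\rho(W_y,W_z)<1/8$.

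This splits $\N$ into two decidable classes, according to whether $V_x=W_x$. One bit tells us which class to take in order to get an infinite class $X$. Suppose that $x\in X$ is bad, and take a large $y\in X$. By~\eqref{eq:near}, the indices $x$ and $y$ are linked and $\dist(W_x,W_y)>7/8$. But they are in the same class, so $\dist(W_x,W_y)=\dist(V_x,V_y)<1/8$, a contradiction.
\end{proof}

The first part of Theorem~\ref{thm:single} follows. So does the case $p\ge1/2$ of Theorem~\ref{thm:class}. Indeed, every $f$ with $D_p(f)\le n$ is exceeded by a total computable function of complexity at most $n+O(1)$, so Shen's upper bound applies. Conversely, let $Q$ be a program that $p$-exceeds all these~$f$. They include all total computable functions of complexity at most $n-O(1)$. Lemma~\ref{lem:half} gives a deterministic majorant for them of complexity at most $|Q|+O(1)$, so Shen's lower bound applies too.

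\medskip
We are left with the two lower bounds for $p<1/2$. Increasing $p$ slightly, we may assume that it is rational. Consider the following game, whose parameters are integers $b,d\ge1$ and $e\ge0$ and a rational $\theta\in(0,1)$. Bob has $b$ probabilistic programs, which Alice can simulate. Alice chooses powers of two $N_1,\ldots,N_d$ and builds $d$ \emph{teams} of sequences of natural numbers, with $N_i$ sequences in team~$i$. Each sequence initially consists of $e$ zeros, and at each step she may append finitely many terms. She wins if the following holds in the limit:
\begin{itemize}
\item for each $i$, at least $pN_i$ sequences of team $i$ are infinite; we denote their termwise minimum by $f_i$;
\item for each of Bob's programs $Q$ there is an $i$ such that the event ``$Q^\omega$ is total and exceeds $f_i$'' has probability at most~$\theta$.
\end{itemize}

\begin{lemma}\label{lem:game}
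Let $p<1/2$ be a positive rational number. Alice has a winning strategy, computable from the parameters and Bob's programs, in each of the following cases.
\begin{itemize}
\item[\textup{(a)}] $d=1$ and $\theta=s/r$, where $r$ is prime, $s$ is an integer and $p<s/r\le1/2$. Here $N_1$ may be any power of two greater than $cb$, where $c$ depends only on $p,r,s$.
\item[\textup{(b)}] $d$ is arbitrary and $\theta=1/(d+1)$.
\end{itemize}
\end{lemma}

For this we need a variant of the theorems of Lov\'asz~\cite{lovasz} and of Alon, Frankl and Lov\'asz~\cite{afl} on Kneser graphs and hypergraphs. Its proof follows the labeling method of Matou\v{s}ek~\cite{matousek} and Ziegler~\cite{ziegler}. For $t\in\Z_r$, let $I_t$ be the \emph{arc} $\{t,t+1,\ldots,t+s-1\}\subset\Z_r$.

\begin{lemma}\label{lem:color}
Let $r$ be prime, $1\le s<r$, $k\ge1$ and $N\ge kr/s+b(r-1)$. If the $k$-element subsets of $\{1,\ldots,N\}$ are colored with $b$ colors, then there are $k$-element sets $S_t$ \textup{(}$t\in\Z_r$\textup{)} of the same color, not necessarily distinct, such that $S_t\cap S_u=\varnothing$ whenever $I_t\cap I_u=\varnothing$.
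\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
Consider all partial functions $\alpha$ from $\{1,\ldots,N\}$ to $\Z_r$ with nonempty domain. We use the following known form of the Borsuk--Ulam theorem.
\begin{quote}
\emph{Suppose that each $\alpha$ is given one of $L$ levels and a sign in $\Z_r$, so that}

(i) \emph{adding $u\in\Z_r$ to all values of $\alpha$ preserves the level and adds $u$ to the sign;}

(ii) \emph{if $\beta$ extends $\alpha$ and has the same level, then it has the same sign.}

\emph{Then $L\ge N$.}
\end{quote}
(Such a labeling is an equivariant simplicial map from the barycentric subdivision of the join $\Z_r^{*N}$, which is $(N-2)$-connected, to the free $\Z_r$-complex $\Z_r^{*L}$ of dimension $L-1$. For $L<N$ no such map exists by Dold's theorem~\cite{dold}; see also \cite[Section~6.2]{book}.)

Assume that the sets $S_t$ do not exist. If the domain of $\alpha$ has fewer than $kr/s$ elements, let the level of $\alpha$ be the size of its domain, and let the sign be its value at the least element of the domain. Conditions (i) and (ii) are clear for these levels.

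Otherwise consider the $r$ sets $\alpha^{-1}(I_t)$. They cover the domain exactly $s$ times, so one of them has at least $k$ elements. Let $\gamma$ be the greatest color of a $k$-element set contained in one of them. Let $J$ be the set of all $t$ such that $\alpha^{-1}(I_t)$ contains a $k$-element set of color~$\gamma$. If $J=\Z_r$, these $k$-element sets would be the required $S_t$. So $1\le|J|\le r-1$. Let the level of $\alpha$ be the pair $(\gamma,|J|)$, and let the sign be $|J|^{-1}\sum_{t\in J}t$, computed in the field $\Z_r$.

Adding $u$ to $\alpha$ preserves $\gamma$ and shifts $J$ by $u$, which gives (i). If $\beta$ extends $\alpha$ and has the same $\gamma$, then its set $J$ contains that of $\alpha$. If the sizes also agree, the two sets coincide, which gives (ii). We have used fewer than $kr/s+b(r-1)\le N$ levels, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
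The strategy is the same in both cases, apart from the numbers $N_i$, which we specify later. Put $k_i=\lceil pN_i\rceil$. A \emph{coalition} of team $i$ is a set of $k_i$ of its sequences (the sequences are distinguished by their numbers). Order the coalitions of each team in some fixed way. Alice plays one round for each tuple $\mathbf S=(S_1,\ldots,S_d)$ of coalitions, taking the tuples in lexicographic order.

At the start of round $\mathbf S$ all sequences have the same length $x$, so they are defined at positions $0,\ldots,x-1$. For $y<x$, let $f_i^{\mathbf S}(y)$ be the minimum of the terms at position $y$ of the sequences in $S_i$. For $y\ge x$, let $f_i^{\mathbf S}(y)=0$. At each step Alice appends a zero to every sequence in $S_1,\ldots,S_d$ and leaves the other sequences alone. Meanwhile she searches for a program $Q$ of Bob and for pieces $T_1,\ldots,T_d$ of its set $U_x$ such that, for each $i$,
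\[
\mu(T_i)>\theta\qquad\text{and}\qquad Q^\omega(y)>f_i^{\mathbf S}(y)\ \text{ for all }\omega\in T_i\text{ and } y\le x.
\]
If she finds them, we say that $\mathbf S$ gets \emph{color} $Q$, and we write $T_i(\mathbf S)$ for $T_i$. She then takes the maximum $v$ of $Q^\omega(x)$ over $\omega\in T_1\cup\dots\cup T_d$ and writes $v$ at position $x$ of every sequence outside the coalitions. Finally she pads all sequences with zeros to a common length greater than $x$, and the round ends.

If some round $\mathbf S$ never ends, Alice wins. The infinite sequences of team $i$ are then exactly those in $S_i$, so $f_i=f_i^{\mathbf S}$. If one of Bob's programs exceeded each $f_i$ with probability greater than $\theta$, her search would have succeeded.

So assume that all rounds end; we will get a contradiction. Every tuple now has one of $b$ colors, and the following holds.
\begin{quote}
$(*)$ \emph{If $\mathbf S$ precedes $\mathbf S'$, they have the same color, and $S_i\cap S'_i=\varnothing$, then $T_i(\mathbf S')$ is disjoint from each of $T_1(\mathbf S),\ldots,T_d(\mathbf S)$.}
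\end{quote}
To see this, take $Q$, $x$ and $v$ from round $\mathbf S$. All sequences in $S'_i$ received $v$ at position $x$, so $f_i^{\mathbf S'}(x)=v$. Thus $Q^\omega(x)>v$ on $T_i(\mathbf S')$, whereas $Q^\omega(x)\le v$ on each $T_j(\mathbf S)$.

(a) Since $pr/s<1$, the inequality $N_1\ge k_1r/s+b(r-1)$ holds for all $N_1>cb$, for a suitable $c$. Take the coalitions $S_t$ $(t\in\Z_r)$ given by Lemma~\ref{lem:color}, and let $T^t$ be the piece found in the round of $S_t$. By $(*)$, the pieces $T^t$ and $T^u$ are disjoint whenever the arcs $I_t$ and $I_u$ are.

As $2s\le r$, a family of pairwise intersecting arcs has at most $s$ members (Katona~\cite{katona}). Indeed, if it contains $I_0$, then its other members belong to the $s-1$ pairs $\{I_t,I_{t-s}\}$ with $0<t<s$, and the two arcs in each pair are disjoint. So every $\omega$ belongs to $T^t$ for at most $s$ values of $t$, and $\sum_t\mu(T^t)\le s$. But each of the $r$ terms of this sum is greater than $s/r$.

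(b) Let $c_i=\binom{N_i}{k_i}$ be the number of coalitions of team $i$. Since $p<1/2$, Alice can choose $N_1,\ldots,N_d$ one after another so that
\[
N_i\ge 2k_i+b^{\,c_1\cdots c_{i-1}}
\]
(the empty product is $1$). We claim that for any coloring of the tuples with $b$ colors, each team has two disjoint coalitions $S_i,S'_i$ such that all $2^d$ tuples formed from them have the same color. For $d=1$ this is Lemma~\ref{lem:color} with $r=2$ and $s=1$. For $d>1$, each coalition of the last team induces a coloring of the $(d-1)$-tuples, and there are $b^{\,c_1\cdots c_{d-1}}$ such colorings. By the same lemma, two disjoint coalitions $S_d,S'_d$ induce the same coloring. We apply the induction hypothesis to it, and the claim follows.

Name the coalitions so that $S_i$ precedes $S'_i$, and put
\[
\mathbf S^l=(S'_1,\ldots,S'_l,S_{l+1},\ldots,S_d),\qquad l=0,\ldots,d.
\]
These rounds have the same color and are played in this order. For $j<l$, the $l$th coalitions of $\mathbf S^j$ and $\mathbf S^l$ are disjoint. By $(*)$, the $d+1$ sets
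\[
T_1(\mathbf S^0),\ T_1(\mathbf S^1),\ T_2(\mathbf S^2),\ \ldots,\ T_d(\mathbf S^d)
\]
are pairwise disjoint. But each has measure greater than $1/(d+1)$.
\end{proof}

We now turn Alice's teams into short programs. Fix $d$ and $\theta$ as in one of the cases of Lemma~\ref{lem:game}. By the limit lemma, there is a total computable function $m(w,t)$ such that, if $w$ describes an integer $m$ with oracle $\mathbf{0}'$, then $m(w,t)=m$ for all large~$t$. Given $w$, run the following process. At step $t$ Alice makes one step in the game against all programs of length at most $m(w,t)$. The first game has $e=0$. Whenever $m(w,t)$ changes, she abandons the current game and starts a new one, taking for $e$ the maximal length of the sequences built so far.

For $i\le d$, the probabilistic program $P_{w,i}$ simulates this process. In each game it uses the first $\log_2N_i$ bits of $\omega$ to select a sequence of team~$i$. Whenever the selected sequence has a term $a$ at a position $y$ where $P^\omega_{w,i}$ is still undefined, it sets $P^\omega_{w,i}(y)=a+1$. This program has length at most $|w|+O(1)$.

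Let $w$ be a description of $B'(n)$ with $|w|\le n$. Then there is a last game, played against all programs of length at most $B'(n)$, and Alice wins it. Take $e$ and $f_1,\ldots,f_d$ from this game. These functions are eventually zero, and so computable. With probability at least $p$, the sequence selected by $P_{w,i}$ in the last game is infinite. In that case $P^\omega_{w,i}$ is total and exceeds $f_i$: below $e$ it is positive and $f_i$ is zero, and from $e$ on it equals the selected sequence plus~$1$. Hence $D_p(f_i)\le n+O(1)$ for all~$i$. On the other hand, for $q>\theta$, no program of length at most $B'(n)$ can $q$-exceed each of $f_1,\ldots,f_d$.

For the third part of Theorem~\ref{thm:single}, use case (a) with a prime $r$ and an integer $s$ such that $p<s/r<\min(q,1/2)$. For the remaining lower bound in Theorem~\ref{thm:class}, use case (b) with $1/(d+1)<q$, and shift $n$ by a constant. Both theorems are now proved.
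\end{proof}

The game also shows what each random bit can be worth. Fix $0<p<q\le1$ with $p<1/2$, and use case (a) against all programs of length at most $m$, without restarts, taking $N_1=2^{m+c}$ for a large constant $c$. We get a program of length $O(\log m)$ that tosses $m+c$ coins and $p$-exceeds a function $f$ with $D_q(f)>m$. A lucky outcome of these tosses determines $m$, and so describes a deterministic majorant of $f$. Thus both $D_q(f)$ and $D(f)$ are $m+O(1)$: for this function, up to $O(1)$ bits, the shortest way to raise the probability from $p$ to $q$ is to write all the random bits into the program.

\begin{thebibliography}{99}

\bibitem{afl} N.~Alon, P.~Frankl, L.~Lov\'asz, The chromatic number of Kneser hypergraphs, \emph{Transactions of the AMS}, \textbf{298} (1986), 359--370.

\bibitem{andreev} M.~Andreev, Busy beavers and Kolmogorov complexity, arXiv:1703.05170 (2017).

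\bibitem{dold} A.~Dold, Simple proofs of some Borsuk--Ulam results, \emph{Contemporary Mathematics}, \textbf{19} (1983), 65--69.

\bibitem{katona} G.\,O.\,H.~Katona, A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem, \emph{Journal of Combinatorial Theory, Series B}, \textbf{13} (1972), 183--184.

\bibitem{dlmss} K.~de Leeuw, E.\,F.~Moore, C.\,E.~Shannon, N.~Shapiro, Computability by probabilistic machines, in \emph{Automata Studies}, Princeton University Press, 1956, 183--212.

\bibitem{lovasz} L.~Lov\'asz, Kneser's conjecture, chromatic number, and homotopy, \emph{Journal of Combinatorial Theory, Series A}, \textbf{25} (1978), 319--324.

\bibitem{book} J.~Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}, Springer, 2003.

\bibitem{matousek} J.~Matou\v{s}ek, A combinatorial proof of Kneser's conjecture, \emph{Combinatorica}, \textbf{24} (2004), 163--170.

\bibitem{muchnik} An.~Muchnik, I.~Mezhirov, A.~Shen, N.~Vereshchagin, Game interpretation of Kolmogorov complexity, arXiv:1003.4712 (2010).

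\bibitem{pitt} L.~Pitt, Probabilistic inductive inference, \emph{Journal of the ACM}, \textbf{36} (1989), 383--433.

\bibitem{schnorr} C.\,P.~Schnorr, Optimal enumerations and optimal G\"odel numberings, \emph{Mathematical Systems Theory}, \textbf{8} (1974), 182--191.

\bibitem{sz} A.~Shekhovtsov, G.~Zakharov, Enumerating complexity revisited, ECCC report TR23-201 (2023).

\bibitem{shen} A.~Shen, Complexity of majorants, arXiv:2004.02844 (2020).

\bibitem{solovay} R.\,M.~Solovay, On random r.e.\ sets, in \emph{Non-Classical Logics, Model Theory and Computability}, North-Holland, 1977, 283--307.

\bibitem{vereshchagin} N.~Vereshchagin, Kolmogorov complexity of enumerating finite sets, \emph{Information Processing Letters}, \textbf{103} (2007), 34--39.

\bibitem{ziegler} G.\,M.~Ziegler, Generalized Kneser coloring theorems with combinatorial proofs, \emph{Inventiones Mathematicae}, \textbf{147} (2002), 671--691.

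\end{thebibliography}

\end{document}
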